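\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Gaussian distributions on Sol-type homogeneous spaces: a sharp hardness threshold in the large $N$ limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A sharp hardness threshold in the large $N$ limit}
\institute{}
\maketitle

\begin{abstract}
On the symmetric spaces of positive definite matrices, Heuveline, Said and Mostajeran approximate the normalization factor $Z$ of a Riemannian Gaussian distribution by a large $N$ limit, which is explicit for every value of $t=N\sigma^2$. We determine how far this extends to a class of homogeneous spaces: the Sol-type groups $\R^N\ltimes\R^{2N^2}$ with weights in opposite pairs, diagonal metric, and Ricci curvature at least $-2N$. For $t\le\pi^2/4$, they all have the same large $N$ limit as Euclidean space. For every $t>\pi^2/4$, it is NP-hard to compute $N^{-2}\log Z$ to within a positive constant depending on $t$. Assuming $\mathrm P\ne\mathrm{NP}$, we express the least error attainable in polynomial time through elliptic integrals, up to an absolute constant factor, and show that it is $(\frac14-\frac1{2\pi})t+O(\log t)$ for large $t$. The proofs rest on a saddle-point formula with an explicit error bound at finite $N$.
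\end{abstract}

\section{Gaussian distributions on Riemannian homogeneous spaces}

The isotropic Gaussian density on $\R^k$ is normalized by the factor $(2\pi\sigma^2)^{k/2}$. On a Riemannian manifold $(M,g)$, this role is played by the \textbf{partition function}
\[
Z_M(\sigma)\coloneqq\int_M\exp\Big(-\frac{d_g(p,\bar p)^2}{2\sigma^2}\Big)\,d\vol_g(p),
\]
which has to be evaluated in order to estimate $\sigma$ by maximum likelihood \cite{Sa17}. If $M$ is homogeneous, then $Z_M$ does not depend on the centre $\bar p$.

Heuveline, Said and Mostajeran \cite{HSM} argue that a computable partition function calls for a space with the same geometry at all points, and they work with symmetric spaces. For positive definite $N\times N$ matrices, they find the leading term of $\log Z_M$ in the \textbf{large $N$ limit}, where the \textbf{'t Hooft parameter} $t=N\sigma^2$ is held fixed (see also \cite{ST,SHM}). Said \cite{Sa25} has since given a variational formula for the classical symmetric spaces of non-compact type, with closed forms for those of complex type and for the classical cones and three families of domains. These results hold for all $t>0$. We ask whether homogeneity alone would be enough, even if an arbitrary efficient algorithm is accepted in place of a formula.

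\begin{definition}
A \textbf{weight system} of rank $N$ is a list $\alpha$ of $n=N^2$ linear forms $\alpha_1,\dots,\alpha_n$ on $\R^N$ such that
\begin{equation}\label{eq:norm}
\sum_{j=1}^n\alpha_j(v)^2\le N|v|^2\qquad(v\in\R^N).
\end{equation}
The associated \textbf{Sol-type space} $M_\alpha$ is $\R^N\times\R^n\times\R^n$ with the metric
\[
g=|ds|^2+\sum_{j=1}^n\big(e^{-2\alpha_j(s)}dx_j^2+e^{2\alpha_j(s)}dy_j^2\big).
\]
Its partition function is denoted by $Z_\alpha$, and its \textbf{free energy} is
\[
F_\alpha(t)\coloneqq\frac1{N^2}\log\frac{Z_\alpha(\sigma)}{Z_0(\sigma)},\qquad Z_0(\sigma)\coloneqq(2\pi\sigma^2)^{n+N/2},\quad\sigma^2=\frac tN.
\]
\end{definition}

The maps $(s,x_j,y_j)\mapsto(s+s',\,e^{\alpha_j(s')}x_j+x_j',\,e^{-\alpha_j(s')}y_j+y_j')$ form a simply transitive group of isometries, and $\vol_g$ is Lebesgue measure. Thurston's geometry Sol is the case $N=1$, $\alpha_1(s)=s$.

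Let $\lambda_1,\dots,\lambda_{2n}$ list the forms $\pm\alpha_j$. Let $z_k$ be the corresponding coordinates $x_j,y_j$, and $e_k$ the unit vectors along them. By the warped product formulas, the curvature operator is block diagonal. Its blocks are $0$ on $\Lambda^2\R^N$, $-\lambda_k\otimes\lambda_k$ on $\R^N\wedge e_k$, and $-\langle\lambda_k,\lambda_l\rangle$ on $e_k\wedge e_l$. Thus the sectional curvatures are at most $\max_j|\alpha_j|^2$ in absolute value, and \eqref{eq:norm} says exactly that $\mathrm{Ric}\ge-2N$. The roots $v_i-v_j$, $i<j$, of the space of positive definite matrices satisfy the same inequality \eqref{eq:norm}. Rank, dimension and Ricci curvature therefore scale as in \cite{HSM}.

\begin{definition}
The \textbf{optimal error} $\delta(t)$ is the infimum of all $\delta$ for which some deterministic polynomial-time algorithm, given any rational weight system $\alpha$ of sufficiently large rank, returns a number within $\delta$ of $F_\alpha(t)$. The algorithm may depend on $t$ and $\delta$.
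\end{definition}

Any efficiently computable large $N$ formula gives $\delta(t)=0$. To state our result, put $t_c\coloneqq\pi^2/4$ and introduce the elliptic integrals
\[
K=\int_0^{\pi/2}\frac{d\phi}{R(\phi)},\qquad E=\int_0^{\pi/2}R(\phi)\,d\phi,\qquad R(\phi)=\sqrt{1+m\sin^2\phi}.
\]
Let $f(t)=0$ for $t\le t_c$, and define $f$ for $t>t_c$ by the parametrization
\begin{equation}\label{eq:f}
t=K(2E-K),\qquad f(t)=\log\frac{2E-K}{K}-\frac{2\big((1+m)K-E\big)}{2E-K}\qquad(m>0).
\end{equation}
We will see that $f$ is well defined and positive on $(t_c,\infty)$, with $f(t)\sim(1-t_c/t)^2$ as $t\downarrow t_c$ and $f(t)\sim t/2$ as $t\to\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item If $t\le t_c$, then $0\le F_\alpha(t)\le5t/\sqrt N$ for every weight system, so $\delta(t)=0$. If $t<t_c$, then moreover
\[
F_\alpha(t)\le\frac tN\Big(\frac12+\frac{t_c}{t_c-t}\Big).
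\]
\item For every $t>t_c$, it is NP-hard to approximate $F_\alpha(t)$ within $c\,f(t)$. If $\mathrm P\neq\mathrm{NP}$, then
\[
c\,f(t)\le\delta(t)\le\tfrac12f(t).
\]
\item If $\mathrm P\ne\mathrm{NP}$, then for every $t>0$,
\[
\Big|\delta(t)-\Big(\frac14-\frac1{2\pi}\Big)t\Big|\le\frac12\log(1+2t).
\]
\end{enumerate}
The lower bounds hold already for the spaces $M_\alpha$ whose sectional curvatures lie in $[-1,1]$.
\end{theorem}

We know of no earlier hardness result for Gaussian partition functions of homogeneous spaces. The closest analogue is the spectral threshold for Ising models, where the algorithm of \cite{EKZ} is matched by the hardness theorem of Galanis, Kalavasis and Kandiros \cite{GKK}. As in that work and in Sly's \cite{Sly}, a system with two phases will serve as a Boolean variable. Here the potential is always the squared distance, so the two phases must come from the geometry. We take the hard combinatorial problem from \cite{BRS,BGGLT} and the matching relaxation from \cite{Ne}. On the geometric side, elliptic integrals are familiar from the geodesics of Sol \cite{CS}, and the volume entropy of Sol and of related rank one groups was computed in \cite{Sc,GL}. Those results concern large radii in a fixed dimension, whereas we need estimates at fixed $t$ that are uniform in the space.

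\section{Partition functions at finite $N$ and random paths}

In place of the integral over eigenvalues used in \cite{HSM}, we compare $Z_\alpha$ with an integral over paths in $\R^N$. Let $H(\R^k)$ be the Hilbert space of absolutely continuous $h:[0,1]\to\R^k$ with $h(0)=0$ and $\|h\|^2\coloneqq\int_0^1|\dot h|^2d\tau<\infty$, and let $H=H(\R)$. For continuous $u:[0,1]\to\R$, put
\[
\Phi(u)\coloneqq\frac12\log\Big(\int_0^1e^{2u}d\tau\int_0^1e^{-2u}d\tau\Big).
\]
This functional is even, convex, continuous in the uniform norm, and unchanged when a constant is added to $u$. It satisfies $0\le\Phi(u)\le\max u-\min u$. Writing $\av_j=\frac1n\sum_{j=1}^n$, we define the \textbf{effective potential} and its supremum by
\[
V_\alpha(h;t)\coloneqq\av_j\Phi(\alpha_j\circ h)-\frac{\|h\|^2}{2tN},\qquad S_\alpha(t)\coloneqq\sup_{h\in H(\R^N)}V_\alpha(h;t)\ \ge0.
\]
For large $t$, the supremum is governed by the number
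\[
\nu=\nu(\alpha)\coloneqq\max_{|v|^2=N}\av_j|\alpha_j(v)|,
\]
which is at most $1$ by \eqref{eq:norm}.

\begin{lemma}\label{lem:nu}
If $r=\|h\|/\sqrt N$, then $V_\alpha(h;t)\le\nu r-r^2/2t$. Moreover,
\[
\tfrac12t\nu^2-\log(1+2t)\le S_\alpha(t)\le\tfrac12t\nu^2 .
\]
\end{lemma}

\begin{proof}
We have $\av_j\Phi(\alpha_j\circ h)\le\int_0^1\av_j|\alpha_j(\dot h)|\,d\tau\le\nu r$, which gives both upper bounds. For a linear function $u(\tau)=w\tau$, the inequality $1-e^{-x}\ge x/(1+x)$ gives
\[
\Phi(u)=\log\frac{\sinh w}{w}\ge|w|-\log(1+2|w|).
\]
Take $h(\tau)=\tau t\nu v$, where $v$ attains the maximum defining $\nu$. The slopes $w_j=t\nu\alpha_j(v)$ satisfy $\av_j|w_j|=t\nu^2\le t$, and $\|h\|^2/2tN=t\nu^2/2$. The lower bound follows by concavity of the logarithm. \qed
\end{proof}

\begin{proposition}\label{prop:finite}
For every weight system, every $t>0$ and every $\varepsilon\in(0,1)$,
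\begin{equation}\label{eq:sandwich}
S_\alpha(t)\le F_\alpha(t)\le(1-\varepsilon)\,S_\alpha\Big(\frac t{1-\varepsilon}\Big)+\frac tN\Big(\frac12+\frac1\varepsilon\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:error}
0\le F_\alpha(t)-S_\alpha(t)\le\frac{5t}{\sqrt N}.
\end{equation}
\end{proposition}

\begin{proof}
For a continuous path $h$ in $\R^N$, put
\[
I_k(h)=\int_0^1e^{2\lambda_k(h)}d\tau,\qquad G(h)=\frac12\sum_{k=1}^{2n}\log I_k(h)=\sum_{j=1}^n\Phi(\alpha_j\circ h).
\]
Then $G$ is convex and non-negative, and $nV_\alpha(h;t)=G(h)-\|h\|^2/2\sigma^2$. Taking the trace in \eqref{eq:norm} gives
\begin{equation}\label{eq:trace}
\sigma^2\sum_j|\alpha_j|^2\le tN.
\end{equation}

\emph{Step 1: the distance.} The squared distance from the origin to $(s,z)$ is the infimum of $\|h\|^2+\sum_k\int_0^1e^{-2\lambda_k(h)}\dot\zeta_k^2\,d\tau$ over curves $(h,\zeta)$ joining these points. By Cauchy--Schwarz, the $k$-th integral is at least $z_k^2/I_k(h)$, with equality when $\dot\zeta_k$ is proportional to $e^{2\lambda_k(h)}$. Hence
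\begin{equation}\label{eq:dist}
d_g\big(0,(s,z)\big)^2=\inf_{h\in H(\R^N),\ h(1)=s}\Big(\|h\|^2+\sum_k\frac{z_k^2}{I_k(h)}\Big).
\end{equation}

\emph{Step 2: the lower bound.} Fix $h$. For $s=h(1)+\xi$, use the path $h_\xi(\tau)=h(\tau)+\tau\xi$ in \eqref{eq:dist}, and integrate over $z$. Since $\|h_\xi\|^2=\|h\|^2+2\langle h(1),\xi\rangle+|\xi|^2$, we obtain
\[
\frac{Z_\alpha}{Z_0}\ge\Ex\exp\Big(G(h_\xi)-\frac{\|h\|^2+2\langle h(1),\xi\rangle}{2\sigma^2}\Big),\qquad\xi\sim\mathcal N(0,\sigma^2I_N).
\]
Two applications of Jensen's inequality give
\begin{equation}\label{eq:lower}
\log\frac{Z_\alpha}{Z_0}\ge\Ex\,G(h_\xi)-\frac{\|h\|^2}{2\sigma^2}\ge nV_\alpha(h;t).
\end{equation}

\emph{Step 3: comparison with a path integral.} Let $b$ be $\sigma$ times a standard Brownian bridge in $\R^N$. Fix $(s,z)$, let $\ell(\tau)=\tau s$, and put
\[
c_k=e^{\sigma^2|\lambda_k|^2/2},\qquad U(h)=\sum_k\frac{z_k^2}{c_kI_k(h)}.
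\]
Let $h\in H(\R^N)$ have $h(1)=s$. Jensen's inequality for the probability measure $d\omega=e^{2\lambda_k(h)}d\tau/I_k(h)$ gives
\[
\Ex\,\frac{I_k(h)}{I_k(h+b)}\le\int\Ex\,e^{-2\lambda_k(b(\tau))}\,d\omega=\int e^{2\sigma^2|\lambda_k|^2\tau(1-\tau)}\,d\omega\le c_k .
\]
Thus $\Ex\,U(h+b)\le\sum_kz_k^2/I_k(h)$. The path $q=h-\ell$ vanishes at both ends, and $\|q\|^2=\|h\|^2-|s|^2$. By the Cameron--Martin formula and Jensen's inequality,
\begin{align*}
\Ex\,e^{-U(\ell+b)/2\sigma^2}
&=\Ex\exp\Big(-\frac{U(h+b)+2\int\dot q\cdot db+\|q\|^2}{2\sigma^2}\Big)\\
&\ge\exp\Big(-\frac{1}{2\sigma^2}\Big(\sum_k\frac{z_k^2}{I_k(h)}+\|h\|^2-|s|^2\Big)\Big).
\end{align*}
Taking the supremum over $h$ and using \eqref{eq:dist}, we get
\[
e^{-d_g(0,(s,z))^2/2\sigma^2}\le e^{-|s|^2/2\sigma^2}\,\Ex\,e^{-U(\ell+b)/2\sigma^2}.
\]
Now integrate over $z$ and $s$. If $s\sim\mathcal N(0,\sigma^2I_N)$ is independent of $b$, then $B=\ell+b$ is $\sigma$ times a standard Brownian motion. With \eqref{eq:trace}, this yields
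\begin{equation}\label{eq:path}
\frac{Z_\alpha}{Z_0}\le\Big(\prod_kc_k^{1/2}\Big)\,\Ex\,e^{G(B)}\le e^{tN/2}\,\Ex\,e^{G(B)}.
\end{equation}

\emph{Step 4: the upper bound.} The Bou\'e--Dupuis formula \cite{BD} states that, for a bounded measurable functional $\Gamma$,
\[
\log\Ex\,e^{\Gamma(B)}=\sup_h\Ex\Big[\Gamma(B+h)-\frac{\|h\|^2}{2\sigma^2}\Big],
\]
where $h$ ranges over adapted processes with paths in $H(\R^N)$ and $\Ex\|h\|^2<\infty$. Writing $h=(1-\varepsilon)h'$, convexity gives the pathwise bound
\begin{align*}
G(B+h)-\frac{\|h\|^2}{2\sigma^2}
&\le\varepsilon G(B/\varepsilon)+(1-\varepsilon)\Big(G(h')-\frac{(1-\varepsilon)\|h'\|^2}{2\sigma^2}\Big)\\
&\le\varepsilon G(B/\varepsilon)+(1-\varepsilon)\,nS_\alpha(t'),\qquad t'\coloneqq\frac t{1-\varepsilon}.
\end{align*}
Furthermore,
\[
\Ex\,\Phi(\alpha_j\circ B/\varepsilon)\le\frac12\log\iint\Ex\,e^{2\alpha_j(B(\tau)-B(\tau'))/\varepsilon}\,d\tau\,d\tau'\le\frac{\sigma^2|\alpha_j|^2}{\varepsilon^2},
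\]
so $\varepsilon\,\Ex\,G(B/\varepsilon)\le tN/\varepsilon$. Apply the formula to $\Gamma=\min(G,L)$ and let $L\to\infty$. This gives $\log\Ex\,e^{G(B)}\le tN/\varepsilon+(1-\varepsilon)nS_\alpha(t')$, which together with \eqref{eq:path} proves \eqref{eq:sandwich}.

By Lemma \ref{lem:nu}, only paths with $r\le2t'$ matter in the supremum $S_\alpha(t')$. For these paths, $V_\alpha(h;t')-V_\alpha(h;t)=\varepsilon r^2/2t\le2t\varepsilon/(1-\varepsilon)^2$. Hence $(1-\varepsilon)S_\alpha(t')\le S_\alpha(t)+2t\varepsilon/(1-\varepsilon)$. The choice $\varepsilon=1/(2\sqrt N)$ gives \eqref{eq:error}. \qed
\end{proof}

\section{The saddle-point equation and universality for $t\le\pi^2/4$}

We now let each weight choose its own path. This leads to the functional
\[
\Psi_t(u)\coloneqq\Phi(u)-\frac{\|u\|^2}{2t}\qquad(u\in H).
\]
The quadratic form $Q(v)\coloneqq|v|^2/N-\av_j\alpha_j(v)^2$ is non-negative by \eqref{eq:norm}, and
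\begin{equation}\label{eq:split}
V_\alpha(h;t)=\av_j\Psi_t(\alpha_j\circ h)-\frac1{2t}\int_0^1Q(\dot h)\,d\tau .
\end{equation}
Borrowing the term used in \cite{HSM}, we call a maximizer of $\Psi_t$ a \textbf{master field}.

\begin{proposition}\label{prop:master}
The first equation in \eqref{eq:f} maps $m\in[0,\infty)$ onto $[t_c,\infty)$ with positive derivative, and $\max_H\Psi_t=f(t)$ for all $t>0$. For $t\le t_c$, the only master field is $0$. For $t>t_c$, we have $f(t)>0$, and there are exactly two master fields $\pm u_t$. The functions $f(t)$ and $\|u_t\|^2$ extend analytically to $[t_c,\infty)$, and
\begin{equation}\label{eq:near}
f(t)\sim(1-t_c/t)^2,\qquad\|u_t\|^2\sim\pi^2(1-t_c/t)\qquad(t\downarrow t_c).
\end{equation}
\end{proposition}

\begin{proof}
A maximizer exists, because $\Phi(u)\le\|u\|$ and weak convergence in $H$ implies uniform convergence. Suppose that $u$ is a non-zero maximizer. Add a constant to $u$ so that $\int e^{2u}=\int e^{-2u}\eqqcolon I$. The first variation gives the \textbf{saddle-point equation}
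\begin{equation}\label{eq:saddle}
\ddot u=-\mu\sinh 2u,\qquad\dot u(0)=\dot u(1)=0,\qquad\mu=2t/I .
\end{equation}
Thus $\dot u^2=2\mu(m-\sinh^2u)$ with $m=\sinh^2u(0)>0$. The solution oscillates between $\pm u(0)$, and $[0,1]$ consists of a whole number $l\ge1$ of half-periods. The function $\tau\mapsto u(\tau/l)$ has the same distribution of values as $u$, hence the same $\Phi$, and its norm is $\|u\|/l$. So $l=1$, and after a change of sign $u$ is increasing.

Substitute $\sinh u=\sqrt m\sin\phi$ with $|\phi|\le\pi/2$. Then $\cosh u=R(\phi)$ and $\dot\phi=\sqrt{2\mu}\,R(\phi)$. The total time is $1$, so $\mu=2K^2$ and $d\tau=d\phi/(2KR)$. Since $\cosh2u=2R^2-1$ and $\dot u^2=4K^2(1+m-R^2)$, we find
\[
I=\frac{2E-K}K,\qquad t=\frac{\mu I}2=K(2E-K),\qquad\|u\|^2=4K\big((1+m)K-E\big).
\]
As $\Phi(u)=\log I$, the value $\Psi_t(u)$ is the one given in \eqref{eq:f}.

Consider $t(m)=2EK-K^2$, for which $t(0)=t_c$. We have $K'(m)<0$ and
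\[
2EK=\int_0^{\pi/2}\!\!\int_0^{\pi/2}\Big(\rho+\frac1\rho\Big)d\phi\,d\phi',\qquad\rho^2=\frac{1+m\sin^2\phi}{1+m\sin^2\phi'} .
\]
For fixed $\phi,\phi'$, the number $\rho$ is monotone in $m$ and equals $1$ at $m=0$. Hence $EK$ is non-decreasing, and $t'(m)>0$ on $[0,\infty)$. In particular, there is no non-zero maximizer when $t\le t_c$.

If $t>t_c$, then $\Psi_t\big(a(\cos\pi\tau-1)\big)=a^2(1-t_c/t)+O(a^4)$ is positive for small $a\ne0$. Every maximizer is then non-zero, so $t=t(m)$ for a unique $m>0$. This $m$ determines $\mu$ and $|u(0)|$, and so determines the solution of \eqref{eq:saddle} up to sign. Finally, $K$ and $E$ are analytic for $m>-1$, with
\[
\tfrac2\pi K=1-\tfrac14m+\tfrac9{64}m^2+O(m^3),\qquad\tfrac2\pi E=1+\tfrac14m-\tfrac3{64}m^2+O(m^3).
\]
These expansions give $1-t_c/t\sim m/2$, $f\sim m^2/4$ and $\|u_t\|^2\sim\pi^2m/2$. \qed
\end{proof}

\begin{remark}
The case $t=t_c$ is the inequality $\Phi(u)\le2\|u\|^2/\pi^2$. This is a one-dimensional inequality of Moser--Trudinger type, for which we claim no novelty; compare \cite{RT}. The next section also needs the description of the maximizers for $t>t_c$.
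\end{remark}

\begin{proof}[of Theorem \ref{thm:main}, part 1]
By \eqref{eq:split} and Proposition \ref{prop:master},
\begin{equation}\label{eq:range}
0\le S_\alpha(t)\le f(t)\qquad(t>0).
\end{equation}
So $S_\alpha(t)=0$ for $t\le t_c$. The two bounds now follow from \eqref{eq:error} and from \eqref{eq:sandwich} with $\varepsilon=1-t/t_c$. \qed
\end{proof}

\begin{example}[A phase transition]\label{ex:product}
Let $\alpha$ consist of the $N$ coordinate forms, each repeated $N$ times. Then $V_\alpha(h;t)=\frac1N\sum_i\Psi_t(h_i)$, so $S_\alpha=f$ and $F_\alpha(t)\to f(t)$. By \eqref{eq:near}, the second derivative of this limit jumps at $t_c$. In contrast, the trilogarithmic limit of \cite{HSM} is analytic for all $t>0$. Here $\nu=1$, so Lemma \ref{lem:nu} gives
\begin{equation}\label{eq:flarge}
\tfrac12t-\log(1+2t)\le f(t)\le\tfrac12t .
\end{equation}
Also, \eqref{eq:lower} with $h=0$ gives $F_\alpha(t)\ge\Ex\log(\sinh\xi_1/\xi_1)\sim t/6N$. The order $1/N$ in part 1 of the theorem therefore cannot be improved.
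\end{example}

\section{Partition functions for $t>\pi^2/4$ and NP-hardness}

By \eqref{eq:split}, the value $f(t)$ can be attained only if every $\alpha_j\circ h$ equals $u_t$ or $-u_t$. The signs must then respect the linear relations among the weights. Deciding whether this is possible, even approximately, is hard.

\begin{theorem}[\cite{BRS,BGGLT}]\label{thm:brs}
For every $\eta>0$, it is NP-hard to distinguish between the following cases, given a rational basis of a subspace $W\subset\R^N$:
\begin{itemize}
\item[\textup{(Y)}] $W$ contains a vector of $\{-1,1\}^N$;
\item[\textup{(N)}] $\big(\sum_i|w_i|\big)^2\le(2/\pi+\eta)\,N|w|^2$ for all $w\in W$.
\end{itemize}
\end{theorem}

This is the case $r=1$ of \cite[Theorem 3.1]{BGGLT}, which adapts the proof of Bri\"et, Regev and Saket. The reduction there produces a rational symmetric matrix $A$. Either $A$ fixes a sign vector, or its norm from $L_2$ to $L_1$, for the uniform probability measure on the coordinates, is at most $\sqrt{2/\pi}+\varepsilon$. We take $W=\ker(A-I)$. Repeating all coordinates equally often preserves (Y) and (N), so $N$ may be assumed larger than any given constant.

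To transfer this gap to the free energy, we show that near-maximizers of $\Psi_t$ are close to $\pm u_t$, uniformly as $t$ approaches $t_c$. For $t>t_c$ and $u\in H$, put
\[
D_t(u)\coloneqq\frac{\min_\pm\|u\pm u_t\|^2}{\|u_t\|^2},\qquad\Delta_t(u)\coloneqq1-\frac{\Psi_t(u)}{f(t)}\ \ge0 .
\]

\begin{lemma}\label{lem:stable}
There is an absolute constant $C$ such that $D_t(u)\le\frac16+C\Delta_t(u)$ for all $t\in(t_c,60]$ and all $u\in H$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:master}, the ratios $f(t)/(t-t_c)^2$ and $\|u_t\|^2/(t-t_c)$ lie between two positive constants on $(t_c,120]$. For $t\in(t_c,60]$ and $t'=2t-t_c$,
\[
\frac{t-t_c}{2tt'}\,\|u\|^2=\Psi_{t'}(u)-\Psi_t(u)\le f(t')+\Delta_t(u)f(t).
\]
It follows that, with absolute constants $C_1$ and $C_2$,
\begin{equation}\label{eq:apriori}
\|u\|^2\le C_1\big(1+\Delta_t(u)\big)(t-t_c),\qquad D_t(u)\le C_2\big(1+\Delta_t(u)\big).
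\end{equation}

If the lemma fails, there are $t_k$ and $w_k$ with $D_{t_k}(w_k)>\frac16+k\Delta_{t_k}(w_k)$. Then $\Delta_{t_k}(w_k)\to0$ by \eqref{eq:apriori}. We may assume that $t_k\to t_*$. Put $\varepsilon_k=1-t_c/t_k$ and $v_k=w_k/\sqrt{\varepsilon_k}$. By \eqref{eq:apriori}, the sequence $v_k$ is bounded in $H$.

Using only $\Delta_{t_k}(w_k)\to0$, we will show that a subsequence of $v_k$ converges in $H$ to $v_*$ or $-v_*$, where $v_*\neq0$ depends only on $t_*$. The same then applies to $u_{t_k}/\sqrt{\varepsilon_k}$ along a further subsequence. So $D_{t_k}(w_k)\to0$ along it, a contradiction.

Suppose first that $t_*>t_c$. Then $w_k$ is a bounded maximizing sequence for $\Psi_{t_*}$. A subsequence converges weakly, and its limit is a maximizer $\pm u_{t_*}$. Both $\Phi(w_k)$ and $\Psi_{t_*}(w_k)$ converge to their values at the limit. Hence the norms converge too, and the convergence is strong.

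Suppose now that $t_*=t_c$. Let $\kappa_p(v)$ be the $p$-th cumulant of $v(\tau)$ for $\tau$ uniform on $[0,1]$. Uniformly on bounded subsets of $H$,
\[
\Phi(\sqrt\varepsilon\,v)=2\varepsilon\kappa_2(v)+\tfrac23\varepsilon^2\kappa_4(v)+O(\varepsilon^3).
\]
Since $1/(2t_k)=2(1-\varepsilon_k)/\pi^2$, this gives
\begin{equation}\label{eq:landau}
\frac{\Psi_{t_k}(w_k)}{\varepsilon_k^2}=-\frac2{\varepsilon_k}\Big[\frac{\|v_k\|^2}{\pi^2}-\kappa_2(v_k)\Big]+\frac{2\|v_k\|^2}{\pi^2}+\frac23\kappa_4(v_k)+O(\varepsilon_k).
\end{equation}
The left side tends to $1$ by \eqref{eq:near}. Write $v_k=a_k(\cos\pi\tau-1)+v_k^\perp$, orthogonally in $H$. Expanding in cosines shows that the square bracket is at least $3\|v_k^\perp\|^2/(4\pi^2)$. The other terms on the right are bounded, so $v_k^\perp\to0$. Pass to a subsequence with $a_k\to a$. Since $\kappa_4(\cos\pi\tau)=-3/8$, equation \eqref{eq:landau} gives
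\[
1\le a^2-\tfrac14a^4=1-\tfrac14(a^2-2)^2 .
\]
Hence $a=\pm\sqrt2$, as required. \qed
\end{proof}

\begin{proposition}\label{prop:gap}
There is an absolute constant $c_0>0$ such that $S_\alpha(t)\le(1-c_0)f(t)$ whenever $\nu(\alpha)^2\le2/3$ and $t>t_c$.
\end{proposition}

\begin{proof}
For $t\ge60$ we have $\log(1+2t)\le t/12$. Lemma \ref{lem:nu} and \eqref{eq:flarge} then give $S_\alpha(t)\le t/3\le\frac45f(t)$.

Let $t\le60$ and $h\in H(\R^N)$. Project $h$ onto the master field by setting
\[
v=\frac1{\|u_t\|^2}\int_0^1\dot u_t\,\dot h\,d\tau\in\R^N,\qquad r=\frac{|v|}{\sqrt N}.
\]
Then $\alpha_j(v)=\langle\alpha_j\circ h,u_t\rangle_H/\|u_t\|^2$, and Cauchy--Schwarz gives
\[
\big(|\alpha_j(v)|-1\big)^2\le D_t(\alpha_j\circ h),\qquad Q(v)\le\frac1{\|u_t\|^2}\int_0^1Q(\dot h)\,d\tau .
\]
On the other hand,
\[
\av_j\big(|\alpha_j(v)|-1\big)^2+Q(v)=r^2-2\av_j|\alpha_j(v)|+1\ge r^2-2\nu r+1\ge1-\nu^2\ge\frac13 .
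\]
Let $C'$ be an upper bound for $C$ and for $2tf(t)/\|u_t\|^2$ on $(t_c,60]$; it can be taken finite by \eqref{eq:near}. Lemma \ref{lem:stable} and \eqref{eq:split} now give
\[
\frac16\le C\av_j\Delta_t(\alpha_j\circ h)+\frac1{\|u_t\|^2}\int_0^1Q(\dot h)\,d\tau\le C'\Big(1-\frac{V_\alpha(h;t)}{f(t)}\Big).
\]
We may therefore take $c_0=\min\big(\frac15,\frac1{6C'}\big)$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, parts 2 and 3]
\emph{Lower bounds.} Given $W$ as in Theorem \ref{thm:brs}, compute the orthogonal projection $P$ onto $W$. This is a rational matrix, obtained in polynomial time. Let $\alpha$ consist of the forms $v\mapsto(Pv)_i$, each repeated $N$ times. Then $\sum_j\alpha_j(v)^2=N|Pv|^2$, so $\alpha$ is a weight system. Also $|\alpha_j|\le1$, so the sectional curvatures of $M_\alpha$ lie in $[-1,1]$.

In case (Y), let $w\in W$ be a sign vector and take $h(\tau)=u_t(\tau)w$, with $u_t=0$ if $t\le t_c$. Then $\alpha_j\circ h=\pm u_t$ and $Q(\dot h)=0$. By \eqref{eq:error} and \eqref{eq:split},
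\[
F_\alpha(t)\ge f(t).
\]
In case (N), we have $\nu^2\le2/\pi+\eta$. If $t>t_c$ and $\eta=2/3-2/\pi>0$, then Proposition \ref{prop:gap} and \eqref{eq:error} give
\[
F_\alpha(t)\le(1-c_0)f(t)+5t/\sqrt N .
\]
Put $c=c_0/3$. For large $N$, an approximation of $F_\alpha(t)$ within $cf(t)$ distinguishes the two cases by comparison with a fixed rational number. This proves the hardness and the lower bound in part 2.

For arbitrary $t,\eta>0$, Lemma \ref{lem:nu} gives $F_\alpha(t)\le t/\pi+t\eta/2+5t/\sqrt N$ in case (N), while \eqref{eq:flarge} gives $F_\alpha(t)\ge t/2-\log(1+2t)$ in case (Y). If $\mathrm P\neq\mathrm{NP}$, letting $\eta\to0$ therefore shows that
\[
2\delta(t)\ge\Big(\frac12-\frac1\pi\Big)t-\log(1+2t).
\]

\emph{Upper bounds.} By \eqref{eq:error} and \eqref{eq:range}, returning a fixed rational number close to $f(t)/2$ shows that $\delta(t)\le f(t)/2$. For part 3, observe that
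\[
\nu^2=\max_{x\in\{-1,1\}^n}x^{\mathsf T}Jx,\qquad J_{jl}=N^{-3}\langle\alpha_j,\alpha_l\rangle .
\]
Nesterov's theorem \cite{Ne} states that, for positive semidefinite $J$, this maximum lies between $\frac2\pi\theta$ and $\theta$, where
\[
\theta=\max\{\operatorname{tr}(JX):X\succeq0,\ X_{jj}=1\text{ for all }j\}.
\]
This semidefinite program can be solved to any fixed accuracy in polynomial time. Put $\bar\theta=\min(\theta,1)$, so that $\frac2\pi\bar\theta\le\nu^2\le\bar\theta$. By Lemma \ref{lem:nu},
\[
S_\alpha(t)\in\big[\,t\bar\theta/\pi-\log(1+2t),\ t\bar\theta/2\,\big].
\]
Returning an approximation to the midpoint of this interval, and using \eqref{eq:error}, gives $\delta(t)\le(\frac14-\frac1{2\pi})t+\frac12\log(1+2t)$. \qed
\end{proof}

\begin{remark}
Since \eqref{eq:error} holds for all $t$ and $N$, it also covers fixed $\sigma>0$. Together with Lemma \ref{lem:nu}, it gives $\log Z_\alpha(\sigma)=\big(\frac12\sigma^2\nu(\alpha)^2+o(1)\big)N^3$, uniformly in $\alpha$. The same reduction then shows that it is NP-hard to approximate $\log Z_\alpha(\sigma)$ from below within any constant factor smaller than $\pi/2$.
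\end{remark}

Theorem \ref{thm:main} limits the extension of \cite{HSM} to homogeneous spaces. It places no restriction on the symmetric spaces treated there, and the value $\pi^2/4$ is established only for the class $M_\alpha$. Our construction uses sectional curvature of both signs, since two opposite weights span a positively curved plane. We do not know whether the free energy can be hard to approximate on homogeneous spaces of non-positive curvature, or on homogeneous Einstein manifolds. The exact value of $\delta(t)$ at a given $t>\pi^2/4$ also remains open.

\end{document}
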